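# Small–Ball Inequalities of Optimal Order for Gaussian Sums of Matrices and a Time–Approximation Trade–Off for Quadratic Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Q_1,\dots,Q_h$ be $m\times n$ matrices with $\sum_iQ_iQ_i^T\preceq I$ and $\sum_iQ_i^TQ_i\preceq I$. Settling a conjecture of Nemirovski, So bounded the tail of the spectral norm of $\sum_i\xi_iQ_i$ above a threshold of order $\sqrt{\ln\max\{m,n\}}$. We remove this threshold when the $\xi_i$ are independent and each is either standard normal or symmetric unimodal on $[-1,1]$. For every $t\ge2$, the norm is then at most $t$ with probability at least $\exp(-C\min\{m,n\}e^{-t^2/2}/t)$, where $C$ is a large absolute constant. For normal variables, the exponent is optimal up to the value of $C$, and the range $t\ge 2$ cannot be enlarged. For Bernoulli variables the inequality is false. We apply the result to quadratic maximization under a spectral norm constraint, homogeneous linear equations and $L$ centered convex quadratic constraints. With $N=\min\{m,n\}+L$ and $1\le T\le N$, we obtain a randomized algorithm whose approximation ratio is $2\ln(N/T)+O(\ln(\ln(N/T)+4))$. Its running time is $2^{O(T)}$ times a polynomial, when the solution of a semidefinite program is counted as one operation.

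**Keywords** Small–Ball Probability · Sums of Random Matrices · Semidefinite Programming · Approximation Algorithms

## 1 Introduction

Nemirovski [15] reduced the analysis of several optimization problems to a question about the spectral norm $\|\cdot\|_\infty$ of a random matrix. We phrase it as follows.

**Question (Q)** *Let $\xi_1,\dots,\xi_h$ be independent mean zero random variables, and let $Q_1,\dots,Q_h$ be real $m\times n$ matrices such that*

$$\sum_{i=1}^hQ_iQ_i^T\preceq I_m\quad\text{and}\quad\sum_{i=1}^hQ_i^TQ_i\preceq I_n.\tag{1}$$

*For a given $t$, how likely is it that $\|\sum_i\xi_iQ_i\|_\infty\le t$?*

The answer that he conjectured was derived by So from the non–commutative Khintchine inequality.

**Theorem 1** *(So [21, Theorem 4]) Suppose that (1) holds, $\max\{m,n\}\ge2$ and $\beta\ge1/2$. If the $\xi_i$ are i.i.d. Bernoulli or standard normal, then*

$$\Pr\left(\Big\|\sum_{i=1}^h\xi_iQ_i\Big\|_\infty\ge\sqrt{2e(1+\beta)\ln\max\{m,n\}}\right)\le(\max\{m,n\})^{-\beta}.$$

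*For independent mean zero variables on $[-1,1]$, the same holds with $8e$ in place of $2e$.*

From this, So obtained an $O(\ln\max\{m,n,L\})$ approximation algorithm for quadratic optimization with orthogonality constraints and $L$ convex quadratic constraints [21, Theorem 5].

Theorem 1 has since been sharpened. Work of Oliveira [16] and Tropp [22] led to the tail bound $(m+n)e^{-t^2/2}$ for Bernoulli and normal variables. The dimension can be replaced by an intrinsic dimension [13], and much better bounds hold when further parameters of the $Q_i$ are small [5,6]. Under (1) alone, however, such tail bounds can be void for all $t$ below order $\sqrt{\ln\min\{m,n\}}$. In that range the event in Question (Q) may be rare, and one needs a lower bound on a small probability.

Akbas and Sra [1] obtained bounds of this kind in their solution of the matrix Spencer problem. For normal $\xi_i$ and symmetric $n\times n$ matrices satisfying (1), they showed that the radius $t=4$ has probability at least $e^{-2.62n}$. If $h\le n$ and $\|Q_i\|_\infty\le h^{-1/2}$, they also showed that a radius $O_c((1+\ln(2n/h))^2)$ has probability at least $e^{-ch}$, for any $c>0$. See [7] for a simpler proof of the matrix Spencer theorem, [2] for a version with random signs, and [12] for discrepancy bounds of optimal order.

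In this paper we determine the worst–case order of the exponent in the whole range $t\ge2$. Put

$$\rho=\sum_{i=1}^h\operatorname{tr}(Q_i^TQ_i),\qquad\psi(t)=\frac{e^{-t^2/2}}t.$$

Condition (1) gives $\rho\le\min\{m,n\}$. When each $\xi_i$ is standard normal or symmetric unimodal on $[-1,1]$, we prove that

$$\Pr\left(\Big\|\sum_{i=1}^h\xi_iQ_i\Big\|_\infty\le t\right)\ge\exp\big(-C_0\,\rho\,\psi(t)\big)\qquad\text{for all }t\ge2,\tag{2}$$

where $C_0$ is an absolute constant. Thus, for $0<\lambda\le\rho/e$, the radius

$$\sqrt{2\ln(\rho/\lambda)-\ln\ln(\rho/\lambda)+O(1)}$$

has probability at least $e^{-\lambda}$. For normal variables, both displayed terms are attained by diagonal matrices. Small values of $\lambda$ correspond to Theorem 1. Large values give small–ball bounds with the optimal dependence on the radius, which to our knowledge are new. The main idea is a self–improvement argument that turns a bound at one constant radius into the full Gaussian decay.

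We then use (2) to improve So's approximation guarantee. Constant ratios are known for bilinear or convex objectives without side constraints [14,8]. For the general problem, the semidefinite relaxation has a logarithmic gap [3], so rounding alone cannot guarantee a sub–logarithmic ratio against its value. We show that most of this gap is caused by a low–rank part of the objective, which can be found and enumerated. Let $N=\min\{m,n\}+L$. In the model of computation described in Section 3, we obtain, among others, the following ratios:

- $(2+o(1))\ln N$ in polynomial time;
- $(2\epsilon+o(1))\ln N$ in time $2^{O(N^{1-\epsilon})}$ times a polynomial, for fixed $\epsilon\in(0,1)$;
- $O(\ln(2/\epsilon))$ in time $2^{O(\epsilon N)}$ times a polynomial, for $1/N\le\epsilon\le1$.

The exponents involve $N$, although the problem has $mn$ variables.

Section 2 proves (2) and shows in what sense it is best possible. Section 3 presents the algorithm, and Section 4 lists some open questions.

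## 2 Small–Ball Inequalities for Sums of Random Matrices

It is instructive to start with diagonal matrices. Throughout, $g$ denotes a standard normal vector, $\gamma$ its law, and $\zeta$ a standard normal scalar. If the $Q_i$ are diagonal $n\times n$ matrices satisfying (1), then Šidák's inequality [20] gives

$$\Pr\left(\Big\|\sum_ig_iQ_i\Big\|_\infty\le t\right)\ge\Pr(|\zeta|\le t)^n.\tag{3}$$

For $t\ge2$, the right–hand side is $\exp(-\Theta(n\psi(t)))$. Here the event is an intersection of $n$ slabs. For general matrices it involves infinitely many, and we shall need three further tools.

**Theorem 2** *(Royen [19]) If $\Omega_1,\Omega_2\subset\mathbb R^h$ are closed, convex and symmetric about the origin, then $\gamma(\Omega_1\cap\Omega_2)\ge\gamma(\Omega_1)\gamma(\Omega_2)$.*

**Theorem 3** *(Hargé [10]) If $\Omega\subset\mathbb R^h$ is closed, convex and symmetric with $\gamma(\Omega)>0$, and $f$ is convex and $\gamma$–integrable, then $\mathbb E[f(g)\mid g\in\Omega]\le\mathbb E[f(g)]$.*

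**Theorem 4** *(Akbas and Sra [1, Lemma 2.2]) Let $D(x)$ be a symmetric matrix that depends affinely on $x\in\mathbb R^h$ and is positive definite for some $x$. Put $\mathcal K=\det(D)^4D^{-1}$ where $D\succ\mathbf 0$, and $\mathcal K=\mathbf 0$ elsewhere. Then every vector–valued polynomial $f$ satisfies*

$$\int f^T\mathcal Kf\,d\gamma-\Big(\int\mathcal Kf\,d\gamma\Big)^T\Big(\int\mathcal K\,d\gamma\Big)^{-1}\Big(\int\mathcal Kf\,d\gamma\Big)\le\sum_{i=1}^h\int(\partial_if)^T\mathcal K\,\partial_if\,d\gamma.$$

We also use Prékopa's theorem [18] that marginals of log–concave functions are log–concave. A random variable is called *symmetric unimodal on $[-1,1]$* if it has an even density that is supported on $[-1,1]$ and non–increasing on $[0,1]$. Our main result is the following.

**Theorem 5** *There is an absolute constant $C_0\ge1$ with the following property. Let $\xi_1,\dots,\xi_h$ be independent, each being either standard normal or symmetric unimodal on $[-1,1]$. Let $Q_1,\dots,Q_h$ satisfy (1). Then (2) holds.*

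We call a family $Q_1,\dots,Q_h$ *admissible* if it satisfies (1), and we call $\rho$ its *mass*. For such a family, write $S(x)=\sum_ix_iQ_i$, and let $s_1(x)\ge s_2(x)\ge\cdots$ be its $\min\{m,n\}$ singular values. Set

$$H_i=\begin{bmatrix}\mathbf 0&Q_i\\Q_i^T&\mathbf 0\end{bmatrix},\qquad H(x)=\sum_ix_iH_i,\qquad\Sigma=\sum_iH_i^2.$$

Then $\Sigma\preceq I$ and $\operatorname{tr}\Sigma=2\rho$. The eigenvalues of $H(x)$ are the numbers $\pm s_j(x)$ together with $|m-n|$ zeros.

We begin with a bound whose exponent decays only polynomially in $t$. The determinantal weight and the closed inequality for the averaged resolvent are adapted from [1, Section 2].

**Proposition 1** *For every admissible family and every $t\ge2$,*

$$\Pr(\|S(g)\|_\infty\le t)\ge\exp(-16\rho/t^2).$$

**Proof** By right–continuity, it suffices to consider $t>2$. Put

$$D_t(x)=tI-H(x),\qquad w_t(x)=\prod_j\big(1-s_j(x)^2/t^2\big)_+^4.$$

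We have $D_t\succ\mathbf 0$ exactly when $s_1<t$, and in that case $w_t=\det(D_t/t)^4$. Elsewhere $w_t=0$, and we set $w_tD_t^{-1}=\mathbf 0$. Define

$$z(t)=\mathbb E[w_t(g)],\qquad G_t=\frac{\mathbb E[w_t(g)D_t(g)^{-1}]}{z(t)},\qquad a(t)=\|G_t\|_\infty.$$

The matrix $w_tD_t^{-1}$ is continuous in $t$. When $s_1<t$, its norm is at most $(1-s_1^2/t^2)/(t-s_1)\le2/t$. By dominated convergence, $a$ is continuous, and $z(t)\to1$ and $a(t)\to0$ as $t\to\infty$.

Apply Theorem 4 to $D_t$ and $f(x)=D_t(x)v$, where $v$ is a unit vector. Since $w_t$ is even, $\mathbb E[w_t(g)H(g)]=\mathbf 0$. After normalization we get

$$t-v^TG_t^{-1}v\le\sum_iv^TH_iG_tH_iv\le a(t)\,v^T\Sigma v.\tag{4}$$

Taking $v$ to be a top eigenvector of $G_t$ gives $t\le a(t)+1/a(t)$. Hence $a(t)\ne1$ for $t>2$, and continuity forces $a(t)<1$ on this whole range. It follows that $t\le2/a(t)$, that is, $a(t)\le2/t$.

If $v$ is any unit eigenvector of $G_t$, with eigenvalue $\lambda$, then (4) yields

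$$\lambda-\frac1t=\frac\lambda t\Big(t-\frac1\lambda\Big)\le\frac4{t^3}\,v^T\Sigma v.$$

Summing over an orthonormal eigenbasis, we find

$$(\ln z)'(t)=4\Big(\operatorname{tr}G_t-\frac{m+n}t\Big)\le\frac{32\rho}{t^3}.$$

Differentiation under the expectation is justified by the bound on $w_tD_t^{-1}$. Integrating over $[t,\infty)$ gives $z(t)\ge\exp(-16\rho/t^2)$. Finally, $z(t)\le\Pr(s_1(g)\le t)$. □

Next we count large singular values. We use the cubic test functions of Pinelis [17], together with Gaussian integration by parts as in the proof of the matrix Khintchine inequality in [23].

**Proposition 2** *Let $\Omega\subset\mathbb R^h$ be closed, convex and symmetric with $\gamma(\Omega)>0$. For every admissible family and every $t\ge2$,*

$$\mathbb E\big[\#\{j:s_j(g)\ge t\}\ \big|\ g\in\Omega\big]\le42\,\rho\,\psi(t).$$

**Proof** Put $u=t-1/t$, $\phi(y)=(|y|-u)_+^3$ and $\phi_\tau(y)=\mathbb E[\phi(y+\sqrt\tau\zeta)]$. Then $\partial_\tau\phi_\tau=\phi_\tau''/2$. The function $\phi_\tau''$ is even and convex, so it is smallest at $0$.

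Let $M,E$ be symmetric matrices, and write $E$ in an orthonormal eigenbasis of $M$, whose eigenvalues are $\lambda_a$. The second derivative formula for trace functions and the convexity of $\phi''_\tau$ give

$$\frac{d^2}{d\epsilon^2}\operatorname{tr}\phi_\tau(M+\epsilon E)\Big|_{\epsilon=0}=\sum_{a,b}E_{ab}^2\int_0^1\phi_\tau''\big(s\lambda_a+(1-s)\lambda_b\big)\,ds\le\operatorname{tr}\big(\phi_\tau''(M)E^2\big).$$

Let $\Psi(\sigma)=\mathbb E[\operatorname{tr}\phi_{1-\sigma}(\sqrt\sigma H(g))]$, a continuous function on $[0,1]$. For $0<\sigma<1$, Gaussian integration by parts and $\Sigma\preceq I$ yield

$$\Psi'(\sigma)\le\tfrac12\mathbb E\big[\operatorname{tr}\big(\phi_{1-\sigma}''(\sqrt\sigma H(g))(\Sigma-I)\big)\big]\le\tfrac12\phi_{1-\sigma}''(0)\,(2\rho-m-n).$$

Now $\Psi(0)=(m+n)\phi_1(0)$ and $\frac12\int_0^1\phi_\tau''(0)\,d\tau=\phi_1(0)$. Therefore $\Psi(1)\le2\rho\,\phi_1(0)$.

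The function $x\mapsto\operatorname{tr}\phi(H(x))=2\sum_j\phi(s_j(x))$ is convex. By Theorem 3,

$$\mathbb E\Big[\sum_j\phi(s_j(g))\ \Big|\ g\in\Omega\Big]\le\rho\,\phi_1(0)\le\frac{2\rho e^{-u^2/2}}{\sqrt{2\pi}}\int_0^\infty y^3e^{-uy}\,dy=\frac{12\rho e^{-u^2/2}}{\sqrt{2\pi}\,u^4}.$$

Each $s_j\ge t$ contributes at least $t^{-3}$ to the sum. Moreover, $u\ge3t/4$ and $e^{-u^2/2}\le e\cdot e^{-t^2/2}$. The claim follows because $12e(4/3)^4/\sqrt{2\pi}<42$. □

The last ingredient is deterministic. It reduces a matrix inequality to a sequence of norm bounds with rapidly growing radii.

**Proposition 3** *Let $D\succeq\delta I$ with $\delta>0$. For $k\ge0$, let $P_k$ be the spectral projection of $D$ for the interval $[4^k\delta,4^{k+1}\delta)$. If $E$ is symmetric and $\|P_kE\|_\infty\le2\cdot3^k$ for all $k$, then $E\preceq(16/\delta)D$.*

**Proof** Given $v$, write $v_k=P_kv$ and $v_{>k}=\sum_{l>k}v_l$. Then $\|v_k+v_{>k}\|_2^2\le v^TDv/(4^k\delta)$. Consequently,

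$$v^TEv=\sum_kv_k^TE(v_k+2v_{>k})\le\sum_k4\cdot3^k\,\|v_k+v_{>k}\|_2^2\le\frac{16}\delta\,v^TDv.\qquad\square$$

To prove Theorem 5, we split off a Gaussian component of variance $\Theta(t^{-2})$. For the large component it suffices to control the radius $t+1/t$, which is cheaper than the radius $t$ by a constant factor. The small component has to be controlled tightly only on the few singular directions that the large component brings close to $t$.

**Proof of Theorem 5** Suppose first that $\xi=g$. Fix $R>0$. Let $\kappa$ be the least number such that

$$-\ln\Pr(\|S(g)\|_\infty\le t)\le\kappa\,\rho\,\psi(t)\tag{5}$$

for all $t\ge2$ and all admissible families of mass $\rho\le R$, with arbitrary $h,m,n$.

This number is finite. If $42R\psi(t)\le1/2$, then Proposition 2 with $\Omega=\mathbb R^h$ bounds the left–hand side of (5) by $84\rho\psi(t)$. Otherwise, Proposition 1 bounds it by $4\rho\le336R\rho\psi(t)$. Our task is to bound $\kappa$ independently of $R$.

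Fix an admissible family of mass $\rho\le R$. For $2\le t\le35$, Proposition 1 gives (5) with $4/\psi(35)$ in place of $\kappa$. Let $t>35$, and set

$$\tau=(34/t)^2,\qquad\delta=16\sqrt\tau=544/t,\qquad\Omega=\{x:\|S(x)\|_\infty\le t+1/t\}.$$

By (5),

$$-\ln\gamma(\Omega)\le\kappa\rho\,\psi(t+1/t)\le\kappa\rho\,\psi(t)/e.\tag{6}$$

For $x\in\Omega$ we have

$$\sqrt{1-\tau}\,\|S(x)\|_\infty\le(1-\tau/2)(t+1/t)\le t-577/t.$$

Hence $D(x)=tI-\sqrt{1-\tau}\,H(x)$ satisfies $D(x)\succeq\delta I$. Let $P_k(x)$ be its spectral projections as in Proposition 3, and define

$$r_k=2\cdot3^k,\qquad n_k(x)=\min\{\operatorname{rank}P_k(x),\rho\},\qquad\mathcal E_k(x)=\{y:\|P_k(x)H(y)\|_\infty\le r_k\}.$$

We claim that

$$-\ln\gamma(\mathcal E_k(x))\le\mu_k\,n_k(x),\qquad\text{where }\mu_k=\min\{4,\kappa\psi(r_k)\}.\tag{7}$$

Indeed, the family $(P_kH_i)_i$ is admissible, since $P_k\Sigma P_k\preceq I$ and $\sum_iH_iP_kH_i\preceq\Sigma$. Its mass is $\operatorname{tr}(P_k\Sigma)\le\operatorname{rank}P_k$. If $\operatorname{rank}P_k\le\rho$, we apply Proposition 1 and (5) to this family. Otherwise we apply them to the original family, using $\mathcal E_k(x)\supset\{y:\|S(y)\|_\infty\le r_k\}$. This proves (7).

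If $y\in\bigcap_k\mathcal E_k(x)$, then Proposition 3 gives $\sqrt\tau H(y)\preceq D(x)$. Equivalently,

$$\|S(\sqrt{1-\tau}\,x+\sqrt\tau\,y)\|_\infty\le t.$$

The sets $\mathcal E_k(x)$ are closed, convex and symmetric, and all but finitely many equal $\mathbb R^h$. By Theorem 2 and (7), their intersection has measure at least $\exp(-\sum_k\mu_kn_k(x))$. If $x$ and $y$ are independent standard normal vectors, then $\sqrt{1-\tau}\,x+\sqrt\tau\,y$ is standard normal. Averaging over $x\in\Omega$ and using Jensen's inequality, we obtain

$$-\ln\Pr(\|S(g)\|_\infty\le t)\le-\ln\gamma(\Omega)+\sum_{k\ge0}\mu_k\,\mathbb E[n_k(g)\mid g\in\Omega].\tag{8}$$

To bound the last expectation, put $y_k=4^{k+1}\delta$. If $y_k\le t/2$, then $\operatorname{rank}P_k(x)$ is at most the number of singular values of $S(x)$ that exceed $t-y_k$. By Proposition 2,

$$\mathbb E[n_k(g)\mid g\in\Omega]\le42\rho\,\psi(t-y_k)\le84\rho\,\psi(t)\,e^{ty_k}.$$

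If $y_k>t/2$, then $n_k\le\rho\le\rho\psi(t)e^{t^2}\le\rho\psi(t)e^{2ty_k}$. In both cases,

$$\mathbb E[n_k(g)\mid g\in\Omega]\le b_k\,\rho\,\psi(t),\qquad\text{where }b_k=84\exp(4352\cdot4^k).\tag{9}$$

Since $\psi(r_k)\le\exp(-2\cdot9^k)$, the series $\sum_kb_k\psi(r_k)$ converges. Choose an absolute constant $k_0$ with $\sum_{k>k_0}b_k\psi(r_k)\le1/4$. In (8), use $\mu_k\le4$ for $k\le k_0$ and $\mu_k\le\kappa\psi(r_k)$ for $k>k_0$. Together with (6), (9) and the minimality of $\kappa$, this gives

$$\kappa\le\max\left\{\frac4{\psi(35)},\ \Big(\frac1e+\frac14\Big)\kappa+4\sum_{k\le k_0}b_k\right\}.$$

As $\kappa$ is finite and $1/e+1/4<1$, it is bounded by an absolute constant. Since $R$ was arbitrary, the normal case is proved.

For the remaining cases we use Kanter's peakedness argument [11]. A symmetric unimodal law on $[-1,1]$ is a mixture of uniform laws on intervals $[-v,v]$ with $0<v\le1$. By conditioning, we may assume that every non–normal $\xi_i$ has such a uniform law. Then $|\xi_i|$ is stochastically smaller than $|\zeta|$, because $\Pr(|\zeta|\le s)\le\min\{s,1\}$. By Prékopa's theorem, the function

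$$s\mapsto\Pr\Big(\big\|sQ_i+\textstyle\sum_{l\ne i}\xi_lQ_l\big\|_\infty\le t\Big)$$

is log–concave. It is also even, and therefore non–increasing in $|s|$. Replacing the uniform variables by standard normal ones, one at a time, thus never increases the probability in (2). □

The next proposition shows which features of Theorem 5 cannot be improved.

**Proposition 4**

*(a) For all $m,n$, some admissible family has $\rho=\min\{m,n\}$ and $\Pr(\|S(g)\|_\infty\le t)\le\exp(-\rho\psi(t)/2)$ for all $t\ge2$.*

*(b) For $0<t<2$ and all large $n$, some admissible family of $n\times n$ matrices has $\Pr(\|S(g)\|_\infty\le t)\le e^{-c(t)n^2}$, where $c(t)>0$.*

*(c) For i.i.d. Bernoulli $\xi_i$ and $m=n=2^h$, some admissible family has $\|S(\xi)\|_\infty=\sqrt{\log_2n}$ with probability one.*

*(d) For every $t>0$, inequality (3) fails for some admissible family of symmetric $2\times2$ matrices.*

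**Proof** (a) Take $Q_i=e_ie_i^T$ for $i\le\min\{m,n\}$, and use $\Pr(|\zeta|>t)\ge\psi(t)/2$ for $t\ge2$.

(b) Take the $n^2$ matrices $e_ae_b^T/\sqrt n$. The function $f(x)=\sum_j(s_j(x)-t)_+$ is $1$–Lipschitz. By the quarter–circle law, $\mathbb E[f(g)]\ge c'(t)n$ for large $n$, with $c'(t)>0$. Gaussian concentration gives $\Pr(f(g)=0)\le\exp(-c'(t)^2n^2/2)$.

(c) Index the coordinates by $\sigma\in\{-1,1\}^h$, and let $Q_i$ be diagonal with entries $\sigma_i/\sqrt h$.

(d) For small $\epsilon>0$, let $a=\sqrt{1-\epsilon^2}$ and

$$S(g)=\begin{bmatrix}ag_1&\epsilon g_3\\\epsilon g_3&ag_2\end{bmatrix}.$$

The event $\|S(g)\|_\infty\le t$ is contained in $\{|ag_1|\le t,\ |ag_2|\le t\}$, which has probability $\Pr(|\zeta|\le t)^2+O(\epsilon^2)$. Put $y_i=t-ag_i$. On the part of the latter event where $|g_3|\ge1$, $y_1,y_2\in(0,t)$ and $y_1y_2<\epsilon^2$, we have $\det(tI-S(g))<0$, so the norm exceeds $t$. This part has probability at least $c''(t)\epsilon^2\ln(1/\epsilon)$ with $c''(t)>0$, which outweighs the $O(\epsilon^2)$ term. □

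**Remarks** By (c), Theorem 5 cannot be extended to all the distributions allowed in Theorem 1. The constant $C_0$ produced by our proof is very large, so the explicit tail bounds of [21,22] remain preferable for numerical use.

## 3 Application to Quadratic Optimization with Orthogonality Constraints

The problem studied in [15,21] is

$$\text{(QP–OC)}\qquad\begin{array}{ll}\text{maximize}&X\bullet\mathcal AX\\\text{subject to}&X\bullet\mathcal B_lX\le1\quad\text{for }l=1,\dots,L,\\&\mathcal CX=\mathbf 0,\quad\|X\|_\infty\le1,\quad X\in\mathbb R^{m\times n}.\end{array}$$

Here $\bullet$ is the trace inner product, $\mathcal A$ is self–adjoint and possibly indefinite, the $\mathcal B_l$ are positive semidefinite, and $\mathcal C$ is linear. We write $\mathrm{OPT}\ge0$ for the optimal value and put $N=\min\{m,n\}+L$.

We work over the real numbers and do not analyze bit complexity. An *operation* is an arithmetic step, a standard normal draw, an eigendecomposition, or the solution of a semidefinite program (SDP) of polynomial size.

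**Theorem 6** *There are an absolute constant $C_1$ and a randomized algorithm with the following property. Given an instance of (QP–OC) and $T\in[1,N]$, the algorithm uses a number of operations bounded by $2^{O(T)}$ times a polynomial in the dimensions of the data. It returns a feasible $\overline X$ such that, with probability at least $1/2$,*

$$\overline X\bullet\mathcal A\overline X\ \ge\ \frac{\mathrm{OPT}}{2\ln(N/T)+C_1\ln(\ln(N/T)+4)}.$$

A trade–off of similar shape is known for set cover [9]. Enumerating a few troublesome directions is also an established technique [24,4]. The role of Theorem 5 is to show that $O(T)$ directions suffice here.

### 3.1 The Semidefinite Relaxation

Identify $\ker\mathcal C$ isometrically with $\mathbb R^d$, where we may assume $d\ge1$, and write $x$ for the vector representing $X$. Let $K\subset\mathbb R^d$ be the feasible set, and write the quadratic forms as $x^TAx$ and $x^TB_lx$. Define linear maps on symmetric $d\times d$ matrices by $\mathcal S(xx^T)=XX^T$ and $\mathcal T(xx^T)=X^TX$. Both preserve positive semidefiniteness. Nemirovski's relaxation [15] has the feasible set

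$$\mathcal Y=\{Y\succeq\mathbf 0:\ B_l\bullet Y\le1\text{ for all }l,\ \ \mathcal SY\preceq I_m,\ \ \mathcal TY\preceq I_n\}.$$

This set is compact, convex and strictly feasible. Moreover,

$$xx^T\in\mathcal Y\iff x\in K,\qquad\qquad\mathbf 0\preceq Y'\preceq Y\in\mathcal Y\implies Y'\in\mathcal Y.\tag{10}$$

For a symmetric matrix $M$, put $\theta(M)=\max_{Y\in\mathcal Y}M\bullet Y\ge0$. The dual SDP minimizes $\sum_l\lambda_l+\operatorname{tr}U+\operatorname{tr}V$ over $\lambda\ge\mathbf 0$ and $U,V\succeq\mathbf 0$, subject to

$$W:=\sum_l\lambda_lB_l+\mathcal S^*U+\mathcal T^*V\succeq M.$$

By strong duality, an optimal dual solution provides a matrix $W$ with

$$W\succeq\mathbf 0,\qquad W\succeq M,\qquad\theta(W)\le\theta(M).\tag{11}$$

### 3.2 Analysis of the Relaxation

We round by drawing a Gaussian vector and keeping it only if it is feasible. Theorem 5 implies that this conditioning removes little variance. For $k>0$, let

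$$\mathcal Z_k=\{Z:\ \mathbf 0\preceq Z\preceq I_d,\ \operatorname{tr}Z\le k\}.$$

**Proposition 5** *Let $Y\in\mathcal Y$, and suppose that*

$$t\ge3\quad\text{and}\quad4C_0N\,t\,e^{-t^2/2}\le k.\tag{12}$$

*Put $\hat x=Y^{1/2}g/t$. Then $\Pr(\hat x\in K)\ge e^{-k}$, and there is $Z\in\mathcal Z_k$ such that*

$$\mathbb E[\hat x\hat x^T\mid\hat x\in K]=t^{-2}\,Y^{1/2}(I-Z)Y^{1/2}.$$

**Proof** Let $\Omega_s=\{y:Y^{1/2}y\in sK\}$ and $\ell(s)=\ln\gamma(\Omega_s)$. The columns of $Y^{1/2}$, viewed as $m\times n$ matrices, form an admissible family because $\mathcal SY\preceq I$ and $\mathcal TY\preceq I$. For each $l$, the columns of $B_l^{1/2}Y^{1/2}$, viewed as $d\times1$ matrices, form an admissible family of mass $B_l\bullet Y\le1$. Theorems 5 and 2 therefore give

$$-\ell(s)\le C_0N\psi(s)\qquad\text{for }s\ge2.$$

In particular, $\Pr(\hat x\in K)=e^{\ell(t)}\ge e^{-k}$.

Put $Z=I-\mathbb E[gg^T\mid g\in\Omega_t]$. Clearly $Z\preceq I$. Theorem 3, applied to squares of linear functions, gives $Z\succeq\mathbf 0$. Differentiating

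$$\gamma(\Omega_s)=(2\pi)^{-d/2}s^d\int_{\Omega_1}e^{-s^2\|y\|_2^2/2}\,dy$$

shows that $\operatorname{tr}Z=t\ell'(t)$. The function $\ell$ is non–positive, and it is concave by Prékopa's theorem. Hence

$$\operatorname{tr}Z\le t^2\big(\ell(t)-\ell(t-1/t)\big)\le C_0Nt^2\psi(t-1/t)\le4C_0Nt^2\psi(t)\le k.\qquad\square$$

We now choose $Y$ to be robust against every loss $Z\in\mathcal Z_k$. Either this $Y$ rounds well, or the minimax theorem exhibits a low–rank part of the objective whose removal lowers the value of the relaxation.

**Proposition 6** *Let $M$ be symmetric, let $b\ge1$, and let $k,t$ satisfy (12). With polynomially many operations, one can compute $Y\in\mathcal Y$, a number $\theta'\ge0$ and a matrix $F$ with at most $bk$ rows such that*

*(a) $\mathbb E[\hat x^TM\hat x\mid\hat x\in K]\ge\theta'/t^2$, where $\hat x=Y^{1/2}g/t$;*

*(b) $\theta(M-F^TF)\le\theta'+\theta(M)/b$;*

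*(c) $\|Fx\|_2^2\le\theta(M)$ for all $x\in K$.*

**Proof** Take $W$ as in (11). By the minimax theorem,

$$\theta':=\max_{Y\in\mathcal Y}\min_{Z\in\mathcal Z_k}(M-W^{1/2}ZW^{1/2})\bullet Y=\min_{Z\in\mathcal Z_k}\theta(M-W^{1/2}ZW^{1/2})\ge0.$$

Each side becomes an SDP once its inner problem is dualized. Let $Y$ be optimal on the left and $Z^*$ on the right.

Let $Z$ be given by Proposition 5. Since $M\preceq W$,

$$t^2\,\mathbb E[\hat x^TM\hat x\mid\hat x\in K]\ge M\bullet Y-Z\bullet(Y^{1/2}WY^{1/2}).$$

The matrices $Y^{1/2}WY^{1/2}$ and $W^{1/2}YW^{1/2}$ have the same eigenvalues, and $\mathcal Z_k$ is invariant under orthogonal conjugation. The right–hand side is therefore at least $\theta'$, which proves (a).

Write $Z^*=Z'+Z''$, where $Z'$ is the part of $Z^*$ belonging to eigenvalues larger than $1/b$. Then $\operatorname{rank}Z'\le bk$, $Z'\preceq I$ and $Z''\preceq I/b$. Choose $F$ with $\operatorname{rank}Z'$ rows and $F^TF=W^{1/2}Z'W^{1/2}$. We have

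$$M-F^TF\preceq(M-W^{1/2}Z^*W^{1/2})+W/b,\qquad F^TF\preceq W.$$

Together with (10) and (11), these inequalities give (b) and (c). □

The low–rank part is handled by guessing its value at an optimal solution $x^*$ of (QP–OC).

**Proposition 7** *Let $A=M+F^TF$, and let $w$ be a vector with one entry for each row of $F$. Let $(x,Y)$ be optimal for the SDP*

$$\text{maximize}\quad2w^TFx+M\bullet Y\quad\text{subject to}\quad Y\in\mathcal Y,\quad\begin{bmatrix}Y&x\\x^T&1\end{bmatrix}\succeq\mathbf 0.\tag{13}$$

*Then $x\in K$ and $x^TAx\ge\mathrm{OPT}-\|Fx^*-w\|_2^2-\theta(M)$.*

**Proof** Since $Y\succeq xx^T$, (10) gives $x\in K$ and $Y-xx^T\in\mathcal Y$. Hence $x^TMx\ge M\bullet Y-\theta(M)$. Also, $\|Fx\|_2^2\ge2w^TFx-\|w\|_2^2$. Comparing with the feasible pair $(x^*,x^*x^{*T})$, we obtain

$$x^TAx\ge2w^TFx^*-\|w\|_2^2+x^{*T}Mx^*-\theta(M).$$

The right–hand side is the claimed bound. □

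### 3.3 The Algorithm

Set

$$u=\ln(N/T),\qquad b=u+4,\qquad J=\lceil\log_2d\rceil+1,\qquad k_j=2^{-j}T/b^2.$$

Let $t_j$ be the least number satisfying (12) with $k=k_j$. Put $y_j=\ln(4C_0N/k_j)$. Either $t_j=3$, or $t_j^2=2y_j+\ln t_j^2$, in which case $t_j^2\le4y_j$. Thus

$$t_j^2\le9+2y_j+\ln(4y_j)=2u+O(j+\ln b).\tag{14}$$

The algorithm records feasible points as follows and returns the best one. We write $\theta_j=\theta(A_j)$.

1. Put $A_J=A$. If $\theta_J=0$, return $\mathbf 0$. Otherwise find $Y\in\mathcal Y$ attaining $\theta_J$, and record the columns of $Y^{1/2}$. They lie in $K$ by (10).

2. For $j=J,J-1,\dots,1$, apply Proposition 6 to $A_j,b,k_j,t_j$ to obtain $Y_j,\theta_j',F_j$. Put $A_{j-1}=A_j-F_j^TF_j$. Draw $\lceil e^{k_j}(1+dt_j^2)\ln(2J)\rceil$ independent copies of $Y_j^{1/2}g/t_j$, and record those that lie in $K$.

3. Let $p_j\le bk_j$ be the number of rows of $F_j$, and put $\epsilon_j=2^{-j}/\sqrt b$. For $p_j>0$, define
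$$\mathcal N_j=\sqrt{\theta_j}\cdot\big\{w\in(\epsilon_j/\sqrt{p_j})\,\mathbb Z^{p_j}:\ \|w\|_2\le1\big\}.$$
Let $F$ be the matrix obtained by stacking the $F_j$. For each $w$ in the product of these grids, solve (13) with $M=A_0$ and record $x$. If all $p_j$ vanish, solve (13) once, with no linear term.

**Proof of Theorem 6** We first count operations. Since $k_j\le T$, Steps 1 and 2 take $e^T$ times a polynomial. A volume comparison with the ball of radius $2$ gives $|\mathcal N_j|\le(9/\epsilon_j)^{p_j}$. Hence

$$\ln\prod_j|\mathcal N_j|\le\frac Tb\sum_{j\ge1}2^{-j}\ln\big(9\cdot2^j\sqrt b\big)=O(T).$$

The grids can be listed coordinate by coordinate with polynomial work per point, so Step 3 also meets the bound.

Let $\alpha$ be the objective value of the output. The values of the $d$ points from Step 1 sum to $\theta_J$, so $\alpha\ge\theta_J/d$.

Consider one sample $\hat x$ in stage $j$. Since $A\succeq A_j$, Proposition 6(a) gives

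$$\mathbb E[\hat x^TA\hat x\mid\hat x\in K]\ge\theta_j'/t_j^2\ge0.$$

The objective is at most $\theta_J$ on $K$. With $\Delta=\theta_J/(dt_j^2)$, it follows that

$$\Pr\big(\hat x^TA\hat x\ge\theta_j'/t_j^2-\Delta\ \big|\ \hat x\in K\big)\ge\frac\Delta{\theta_J+\Delta}=\frac1{1+dt_j^2}.$$

By Proposition 5, stage $j$ fails to record such a sample with probability at most $1/(2J)$. Therefore, with probability at least $1/2$,

$$\theta_j'\le t_j^2\alpha+\theta_J/d\le(t_j^2+1)\alpha\qquad\text{for all }j=1,\dots,J.$$

Assume that this event occurs. Proposition 6(b) then yields

$$\theta_{j-1}\le(t_j^2+1)\alpha+\theta_j/b.\tag{15}$$

By (14), there is an absolute constant $c\ge1$ with $t_j^2+1\le c\,b\,2^{j-2}$ for all $j\ge1$. Since $\theta_J\le2^J\alpha$ and $b\ge4$, downward induction in (15) shows that

$$\theta_j\le c\,b\,2^j\alpha\qquad\text{for }j=0,\dots,J.\tag{16}$$

Applying (15) once more with $j=1$ gives $\theta_0\le(t_1^2+1+2c)\alpha$.

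By Proposition 6(c), $\|F_jx^*\|_2^2\le\theta_j$. Rounding the coordinates of $F_jx^*$ toward zero produces a point of $\mathcal N_j$ within distance $\epsilon_j\sqrt{\theta_j}$. By (16), some $w$ used in Step 3 therefore satisfies

$$\|Fx^*-w\|_2^2\le\sum_{j\ge1}\epsilon_j^2\theta_j\le c\alpha.$$

Since $A=A_0+F^TF$, Proposition 7 gives

$$\mathrm{OPT}\le\alpha+c\alpha+\theta_0\le(t_1^2+2+3c)\alpha.$$

By (14), the factor on the right is at most $2u+C_1\ln b$ for an absolute constant $C_1$. □

## 4 Conclusion

For normal variables and all $t\ge2$, we have determined the worst–case probability in Question (Q) up to an absolute constant in its exponent. The same lower bound holds for symmetric unimodal variables on $[-1,1]$. As a consequence, the logarithmic approximation ratio for (QP–OC) is one end of a trade–off that reaches constant ratios in time $2^{O(\epsilon N)}$ times a polynomial.

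Two questions remain. Proposition 4(d) rules out an exact matrix version of Šidák's inequality. We do not know whether (3) holds for all admissible $n\times n$ families with $n$ replaced by $(1+o(1))n$ as $t\to\infty$, uniformly in $n$. We also do not know whether the trade–off in Theorem 6 is optimal under standard complexity assumptions.
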